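# Settling the Unit-Price Cases of Constructive Bribery in Structured Multiwinner Approval Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bribery under multiwinner approval voting in elections that have the candidate interval (CI) or the voter interval (VI) property for a given order, and that must keep it for this order. Kusek et al. classified the constructive problems in this model, except for two cases with unit prices. We settle both. Bribery by deleting approvals in CI elections is solvable in polynomial time for unit prices and, more generally, for prices that depend only on the candidate. Bribery by swapping approvals in VI elections is NP-complete for unit prices, even with a single winner. We also show that deleting approvals in CI elections is NP-complete with a single winner if there are two different prices, or if the prices depend only on the voter. Finally, we show that the destructive variant of unit-price swapping in VI elections is NP-complete when the committee size is part of the input.

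## 1 Introduction

In a multiwinner approval election, the $k$ candidates with the most approvals form the committee. We ask how cheaply the ballots can be edited so that a given candidate $p$ gets a seat. Questions of this kind go back to Faliszewski et al. [2009]. We use the model of Faliszewski et al. [2017], where one pays for each approval that is added, deleted, or swapped, and where the optimal cost measures how close $p$ came to winning. For unit prices, this cost is the number of edits.

Our elections belong to one of two domains introduced by Elkind and Lackner [2015]. In a *candidate interval* (CI) election, every ballot is an interval of an axis of candidates. In a *voter interval* (VI) election, the supporters of every candidate are an interval of an ordering of the voters. Such restrictions tend to help algorithms. For instance, Thiele rules were recently shown to be tractable on VI elections [Manurangsi and Sornat, 2026, Avramidis et al., 2026], and several bribery problems become easy for single-peaked voters [Brandt et al., 2015].

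However, a briber who has to preserve the structure has fewer moves, and this can turn an easy problem into a hard one. Menon and Larson [2016] observed such a *complexity reversal* for weighted ordinal elections. Kusek et al. [2022] found several for CI and VI elections. The next example shows how the structure interferes.

**Example 1.** Take the axis $c_1c_2c_3c_4c_5\,p$ and $k=3$. Three voters approve $c_1,\dots,c_5$, and three more approve only $c_1$, only $c_5$, and only $p$, respectively. We may delete approvals at unit price, and at most two candidates may stay ahead of $p$. Without the CI requirement, we would spare the leaders $c_1,c_5$ and delete six approvals. With it, sparing $c_1,c_5$ costs eight, because only one ballot can keep both of them. It is optimal to spare $c_1,c_2$, at cost seven.

Kusek et al. [2022] determined the complexity of all the constructive problems in Table 1 except two, both with unit prices: deleting approvals in CI elections and swapping approvals in VI elections. They proved the priced versions NP-complete, by reductions that use the prices $0$, $1$, and $+\infty$. We are not aware of later progress on either case.

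**Our Contribution.** We complete the classification and strengthen both of these hardness theorems.

1. Deleting approvals in CI elections is in P whenever the price depends only on the candidate, and hence for unit prices (Theorem 1).
2. The same problem is NP-complete for every fixed pair of distinct prices, and also for prices that depend only on the voter (Theorem 2). Both results hold for $k=1$, whereas the earlier reduction uses large committees.
3. Swapping approvals in VI elections is NP-complete for unit prices and $k=1$ (Theorem 3).
4. Its destructive variant is NP-complete for unit prices, with committees that contain all but one candidate (Theorem 4).

| | Unrestricted, unit | Unrestricted, any | CI, unit | CI, any | VI, unit | VI, any |
|---|---|---|---|---|---|---|
| AddApprovals | P | P | P | P | P | P |
| DelApprovals | P | P | **P (Thm. 1)** | NP-c. | P | P |
| SwapApprovals to $p$ | P | NP-c. | P | P | P | P |
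| SwapApprovals | P | NP-c. | NP-c. | NP-c. | **NP-c. (Thm. 3)** | NP-c. |

*Table 1: Constructive bribery with unit and with arbitrary prices. The bold entries are new. The unrestricted columns are due to Faliszewski et al. [2017] and the other entries to Kusek et al. [2022].*

**Prices and Complexity Reversals.** The two reversals that we examine have different causes. The one for deleting approvals in CI elections disappears as soon as all voters charge the same for a given candidate. The one for swapping approvals in VI elections is caused by the structure alone. It survives with unit prices and a single winner, although unrestricted single-winner swapping is easy even for arbitrary prices [Faliszewski, 2008].

## 2 Preliminaries

For integers $a,b$ we let $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. The empty set counts as an interval.

**Approval Elections.** An election $E=(C,V)$ has $m$ candidates and $n$ voters. We identify a voter $v$ with his or her ballot $v\subseteq C$, and $\mathrm{score}_E(c)$ is the number of ballots containing $c$. Under approval voting (AV), the winning committees are the size-$k$ sets of maximum total score. Hence $p$ is in some winning committee if and only if at most $k-1$ candidates have a higher score than $p$.

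**Structured Elections.** A CI election comes with an order of the candidates in which each ballot is an interval. A VI election comes with an order of the voters in which the supporters of each candidate form an interval.

**Bribery Problems.** We follow the definitions of Kusek et al. [2022]. An instance consists of a CI or VI election with its order, a committee size $k$, a candidate $p$, and a budget $B$. A DelApprovals operation removes one candidate from one ballot. A SwapApprovals operation replaces one candidate in a ballot by a candidate that is not in it. We ask if operations of total price at most $B$ can put $p$ into some winning committee, so that the final election is still CI (respectively, VI) for the given order.

The names AV-DelApprovals-CI-Bribery and AV-SwapApprovals-VI-Bribery refer to unit prices. A dollar sign indicates that each operation has its own nonnegative integer price. All these problems are in NP, since one can guess a sequence of polynomially many operations. Appendix A treats the requirement that $p$ be in all winning committees.

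**Computational Problems.** We reduce from 3-SAT [Garey and Johnson, 1979] and from RX3C [Gonzalez, 1985], which are both NP-complete. An instance of RX3C is a family $\mathcal S$ of $3q$ three-element subsets of $[3q]$, with every element in exactly three sets. The question is whether some $q$ of the sets cover $[3q]$.

## 3 Deleting Approvals

### 3.1 Prices That Depend on the Candidate

A briber has to decide which candidates may stay ahead of $p$, and how to trim the ballots. We show that once the first decision is made, the optimal cost is given by an explicit formula. We then minimize this formula by dynamic programming.

**Theorem 1.** *AV-\$DelApprovals-CI-Bribery can be decided with $O(nm+m^3k^3)$ arithmetic operations if the price of deleting an approval depends only on the candidate. In particular, AV-DelApprovals-CI-Bribery is in* P.

Identify the candidates with $1,\dots,m$ in the order of the axis. Let $w(c)$ be the price for candidate $c$, and call $w(I)=\sum_{c\in I}w(c)$ the *weight* of a set $I$. We may assume that all prices are positive. Indeed, a bribery makes at most $nm$ deletions, so replacing $w(c)$ by $(nm+1)w(c)+1$ and $B$ by $(nm+1)B+nm$ gives an equivalent instance.

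Fix an integer threshold $s\ge0$. For $W\subseteq C$, a *$W$-bribery* is a CI-preserving deletion of approvals after which every candidate outside $W$ has score at most $s$. For a nonempty interval $Q$, let $N_E(Q)$ be the number of ballots that contain all of $Q$. The *excess* of $Q$ is
$$\mathrm{ex}_E(Q)=\max(0,\,N_E(Q)-s).$$

The *runs* of $W$ are the maximal nonempty intervals contained in $W$. For an integer $\theta\ge1$, a run is *$\theta$-heavy* if its weight is at least $\theta$. Let $R$ and $R'$ be $\theta$-heavy runs, with $R$ to the left of $R'$ and no $\theta$-heavy run between them. Their *$\theta$-bridge* is the interval that consists of:

- the shortest suffix of $R$ of weight at least $\theta$,
- all candidates between $R$ and $R'$, and
- the shortest prefix of $R'$ of weight at least $\theta$.

The multiset $\mathcal O(W)$ of *obstacles* contains $w(c)$ copies of $\{c\}$ for each $c\notin W$ and, for each $\theta\ge1$, one copy of each $\theta$-bridge. It is finite, and every obstacle contains a candidate outside $W$. We will show that the cheapest $W$-bribery costs
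$$\Phi_E(W)=\sum_{Q\in\mathcal O(W)}\mathrm{ex}_E(Q).$$
In Example 1, with $s=1$ and $W=\{c_1,c_5\}$, the singletons contribute six and the only bridge contributes two.

For an interval $I$, let $\mu(I)$ be the maximum of $w(R\cap I)$ over the runs $R$ of $W$, or $0$ if $W$ is empty.

**Lemma 1.** *Every interval $I$ contains exactly $w(I)-\mu(I)$ obstacles, counted with multiplicity.*

*Proof.* Let $r_\theta$ be the number of runs $R$ with $w(R\cap I)\ge\theta$. These runs are consecutive among the $\theta$-heavy ones, because a run between two of them lies inside $I$.

The $\theta$-bridge of $R$ and $R'$ lies in $I$ exactly if both runs are counted in $r_\theta$. To see this, note that if $I$ meets both runs, then $R\cap I$ is a suffix of $R$ and $R'\cap I$ is a prefix of $R'$. So $I$ contains $\max(0,r_\theta-1)$ of the $\theta$-bridges.

We have $\sum_{\theta\ge1}r_\theta=w(I\cap W)$, and $r_\theta\ge1$ holds exactly for $\theta\le\mu(I)$. Hence $I$ contains $w(I\cap W)-\mu(I)$ bridges in total. It also contains $w(I\setminus W)$ singleton obstacles. ∎

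**Lemma 2.** *The minimum cost of a $W$-bribery is $\Phi_E(W)$. It is attained by a bribery that deletes no approval of any candidate $c$ with $\mathrm{score}_E(c)\le s$.*

*Proof.* Suppose that $E'$ arises from $E$ by shrinking each ballot $v$ to an interval $v'\subseteq v$. By Lemma 1, this costs
$$\sum_{v\in V}\bigl(\mu(v)-\mu(v')\bigr)+\sum_{Q\in\mathcal O(W)}\bigl(N_E(Q)-N_{E'}(Q)\bigr).\tag{1}$$
All terms are nonnegative. After a $W$-bribery we have $N_{E'}(Q)\le s$ for each obstacle $Q$, since $Q\not\subseteq W$. Thus every $W$-bribery costs at least $\Phi_E(W)$.

For the upper bound we use induction on the number of approvals. If no candidate outside $W$ has score above $s$, then $\Phi_E(W)=0$ and we delete nothing. Otherwise, take $x\notin W$ with $\mathrm{score}_E(x)>s$, and let $[a,b]$ be the intersection of all ballots that contain $x$. Then $N_E([a,b])>s$. Our definitions are invariant under reversing the axis, so we may assume that
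$$\mu([a,x])\ge\mu([x,b]).\tag{2}$$
Some ballot $v$ that contains $x$ ends at $b$. Replace it by the interval $v'=v\setminus[x,b]$, and call the new election $E'$. We make two observations.

First, $\mu(v')=\mu(v)$. No run contains $x$, so $\mu(v)=\max(\mu(v'),\mu([x,b]))$. Since $v'\supseteq[a,x-1]$, we have $\mu(v')\ge\mu([a,x])$, and (2) gives the claim.

Second, every obstacle $Q$ with $Q\subseteq v$ and $Q\not\subseteq v'$ lies inside $[a,b]$. The right end of such a $Q$ is in $[x,b]$, which settles the case of singletons. So let $Q$ be the $\theta$-bridge of $R$ and $R'$. Its right end is in $R'$ and $x\notin W$, so $R'$ lies to the right of $x$. Therefore
$$\theta\le w(Q\cap R')\le\mu([x,b])\le\mu([a,x]).$$
Hence some run $R''$ to the left of $x$ satisfies $w(R''\cap[a,x])\ge\theta$. As $R$ is the last $\theta$-heavy run before $R'$, either $R=R''$ or $R$ lies to the right of $R''$. In the first case, $R\cap[a,x]$ is a suffix of $R$ of weight at least $\theta$. In the second case, all of $R$ lies to the right of $a$. In both cases $Q$ starts at $a$ or later, as claimed.

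Consequently, each obstacle with $N_{E'}(Q)<N_E(Q)$ has $N_E(Q)>s$, so its excess drops by one. By (1), our step costs exactly $\Phi_E(W)-\Phi_{E'}(W)$. It affects only candidates in $[a,b]$, whose scores exceed $s$. Applying the induction hypothesis to $E'$ completes the proof. ∎

To choose $W$, we split the axis recursively at a heaviest run, as in a Cartesian tree [Vuillemin, 1980].

**Lemma 3.** *Given $s$ and $\ell\in[0,m]$, the value $\min_{|W|\le\ell}\Phi_E(W)$ can be computed with $O(nm+m^3(\ell+1)^3)$ arithmetic operations.*

*Proof.* The case $\ell=0$ is immediate, so let $\ell\ge1$. Let $h_1<\dots<h_r$ be the distinct weights of nonempty intervals with at most $\ell$ candidates, and put $h_0=0$. We have $r\le m\ell$. If $|W|\le\ell$, then every nonempty prefix or suffix of a run has one of these weights. So for $h_{i-1}<\theta\le h_i$ the $\theta$-bridges are exactly the $h_i$-bridges, and there are none for $\theta>h_r$.

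Add sentinel candidates $0$ and $m+1$, of weight $1$, whom nobody approves. For $0\le a\le b\le m+1$ and $i\in[r]$, let $a'\in[1,a-1]$ be largest with $w([a',a-1])\ge h_i$, and let $b'\in[b+1,m]$ be smallest with $w([b+1,b'])\ge h_i$. Define
$$e_i(a,b)=(h_i-h_{i-1})\cdot\mathrm{ex}_E([a',b']),$$
and put $e_i(a,b)=0$ if $a'$ or $b'$ does not exist.

For $U\subseteq[a+1,b-1]$, the *$t$-gaps* of $U$ in $[a,b]$ are the maximal intervals that remain of $[a,b]$ when the $h_t$-heavy runs of $U$ are removed. Let
$$\Psi_i(a,b,U)=\sum_{c\in[a,b]\setminus U}w(c)\,\mathrm{ex}_E(\{c\})+\sum_{t=1}^{i}\ \sum_{t\text{-gaps }[x,y]}e_t(x,y).$$
Consider a set $W$ with $|W|\le\ell$ and its $t$-gaps in $[0,m+1]$. A gap that contains a sentinel contributes zero. The other gaps correspond to the pairs of consecutive $h_t$-heavy runs, and for such a gap the interval used to define $e_t$ is the $h_t$-bridge of the pair. Thus $\Phi_E(W)=\Psi_r(0,m+1,W)$.

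For $j\in[0,\ell]$, let $f_i(a,b,j)$ be the minimum of $\Psi_i(a,b,U)$ over all size-$j$ sets $U\subseteq[a+1,b-1]$ whose runs have weight at most $h_i$. If there is no such set, the value is $+\infty$. We want $\min_j f_r(0,m+1,j)$.

We have $f_0(a,b,0)=\sum_{c\in[a,b]}w(c)\,\mathrm{ex}_E(\{c\})$ and $f_0(a,b,j)=+\infty$ for $j>0$. For $i\ge1$, we claim that $f_i(a,b,j)$ is the least of the following values:

1. $f_{i-1}(a,b,j)+e_i(a,b)$;
2. $f_i(a,x-1,j')+f_i(y+1,b,j'')$, where $a<x\le y<b$, $w([x,y])=h_i$, and $j'+j''+(y-x+1)=j$.

The first value is the minimum over the sets $U$ that have no run of weight $h_i$. These are exactly the sets considered in $f_{i-1}(a,b,j)$, and their only $i$-gap is $[a,b]$.

Next, let $[x,y]$ have weight $h_i$. It is a run of $U$ if and only if $U=U'\cup[x,y]\cup U''$ with $U'\subseteq[a+1,x-2]$ and $U''\subseteq[y+2,b-1]$. This run is $h_t$-heavy for all $t\le i$. So the $t$-gaps of $U$ are those of $U'$ in $[a,x-1]$ together with those of $U''$ in $[y+1,b]$, and
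$$\Psi_i(a,b,U)=\Psi_i(a,x-1,U')+\Psi_i(y+1,b,U'').$$
Minimizing over $U'$ and $U''$ independently gives the second kind of value. This proves the claim.

We evaluate $f$ by increasing $i$, and for each $i$ by increasing $b-a$. The excesses of all intervals are obtained by prefix sums in $O(nm+m^2)$ operations, and all positions $a',b'$ in $O(rm^2)$ operations. There are $O(m^2\ell)$ triples $(a,b,j)$. For each of them, over all $i$ together, there are $r$ values of the first kind. There are $O(m\ell^2)$ values of the second kind, because $[x,y]$ has at most $\ell$ candidates and determines $i$. ∎

*Proof of Theorem 1.* Let $s=\mathrm{score}_E(p)$. We accept if and only if $\min_{|W|\le k-1}\Phi_E(W)\le B$, which we test by Lemma 3.

If some $W$ passes the test, then Lemma 2 gives a bribery within the budget after which $p$ still has score $s$ and only members of $W$ have more. Conversely, take a successful bribery, and let $W$ be the set of candidates that end up ahead of $p$. Then $|W|\le k-1$. Deletions cannot raise the score of $p$, so this is a $W$-bribery, and $\Phi_E(W)\le B$ by Lemma 2. ∎

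The proofs also yield an optimal bribery in polynomial time: we recover $W$ from the table and repeat the trimming step of Lemma 2 at most $nm$ times.

### 3.2 Prices That Depend on the Voter

Theorem 1 needs all voters to charge the same for a given candidate. If they do not, then the problem is hard even when nobody may stay ahead of $p$. For $k=1$ and $\mathrm{score}_E(p)=1$, the briber in effect allocates disjoint intervals to the voters so as to maximize their total value. Such allocation problems are known to be NP-hard (see Aumann et al. [2013] and, for binary values, Kawase et al. [2024]). Part (a) below is essentially this fact in the language of bribery. Part (b) needs more work, since each voter values all of his or her approvals equally.

**Theorem 2.** *AV-\$DelApprovals-CI-Bribery is NP-complete for $k=1$ under each of the following restrictions, taken separately:*

*(a) all prices belong to $\{\pi_1,\pi_2\}$, for any fixed integers $0\le\pi_1<\pi_2$;*

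*(b) the prices are positive, polynomially bounded, and depend only on the voter.*

*Proof.* Take an RX3C instance $\mathcal S$ over $[u]$, where $u=3q$. The two reductions share a layout. Each set $S\in\mathcal S$ has a *block* of consecutive candidates, consecutive blocks are separated by one *wall* candidate, and $p$ comes last. One voter approves only $p$. There are $u$ *element voters*, one for each $e\in[u]$, and $2q$ *filler voters*. All element and filler voters approve $C\setminus\{p\}$. The further voters introduced below do not approve $p$, so after a successful bribery every candidate has at most one approval. Let $P$ be the total price of all approvals for candidates other than $p$.

**Case (a).** The block of $S$ consists of the three candidates $(S,e)$ with $e\in S$. Each wall has a private voter who approves only this wall. The following approvals have price $\pi_2$:

- the approval for $p$ and the approvals of the private voters,
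- the approvals of the filler voters for block candidates, and
- the approvals of element voter $e$ for the candidates $(S,e)$.

All other approvals have price $\pi_1$, and we set $B=P-\pi_2(m-1)$.

Given an exact cover, we assign each set outside the cover to its own filler voter, who keeps exactly that block. Element voter $e$ keeps only $(S,e)$, where $S$ is the set covering $e$. The other voters are unchanged. This costs $B$ and makes $p$ a winner.

Conversely, a successful bribery of cost at most $B$ must leave each candidate other than $p$ with exactly one approval, of price $\pi_2$. So the walls keep only their private voters, and the final ballot of each element or filler voter lies within one block. At least $q$ blocks are not met by any filler voter. In these blocks, each candidate $(S,e)$ is approved by element voter $e$. The corresponding sets are therefore pairwise disjoint, and they cover $[u]$.

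**Case (b).** Now every candidate $c\neq p$ has a private voter who approves only $c$, at a price $\rho(c)$. Put
$$\Lambda=(u+1)^2,\qquad\Omega=(u+2)\Lambda,\qquad\Gamma=3(u+1)(\Omega-\Lambda).$$
The block of $S$ is a concatenation of three segments, one for each $e\in S$. The segment for $e$ consists of, in this order:

- $e$ candidates with $\rho=e$, which form an *$e$-slot*,
- $u-e$ candidates with $\rho=\Lambda$, and
- one candidate with $\rho=(e+1)\Lambda-e^2$.

Thus each segment has $u+1$ candidates, whose $\rho$-values are below $\Omega$ and sum to $(u+1)\Lambda$. Walls have $\rho=\Omega+\Gamma+1$. Outside the slots we always have $\rho\ge\Lambda$. Element voter $e$ charges $2e$ per deletion, filler voters charge $\Omega$, and the voter approving $p$ charges $1$. We set
$$B=P-\sum_{c\ne p}\rho(c)-G,\qquad\text{where } G=2q\Gamma+\sum_{e\in[u]}e^2.$$

If an element or filler voter with price $\pi$ keeps the interval $J$, call $\sum_{c\in J}(\pi-\rho(c))$ this voter's *gain*. After a successful bribery these intervals are pairwise disjoint. Given such intervals, the cheapest way to make $p$ a winner is to keep the approval for $p$ and the private approvals of all candidates outside the intervals. The cost is then $P-\sum_{c\neq p}\rho(c)$ minus the total gain. So we have a yes-instance exactly if there are disjoint intervals with total gain at least $G$.

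For a filler voter, each block candidate contributes a positive amount, a whole block contributes $\Gamma$, and a wall contributes $-\Gamma-1$. An interval with $t$ walls meets at most $t+1$ blocks, so its gain is at most $\Gamma-t$. Hence the maximum gain is $\Gamma$, attained exactly by the whole blocks.

For element voter $e$, any part of an $f$-slot contributes at most $\max(0,f(2e-f))\le e^2$, and it contributes $e^2$ only if it is a whole $e$-slot. A candidate outside the slots contributes at most $2e-\Lambda<-e^2$. An interval with $t$ such candidates meets at most $t+1$ slots. Hence the maximum gain is $e^2$, attained exactly by the $e$-slots.

So total gain at least $G$ is possible exactly if the filler voters can take $2q$ distinct blocks while every element $e$ finds an $e$-slot in the other $q$ blocks. This says that some $q$ sets cover $[u]$. ∎

## 4 Swapping Approvals

With unit prices we cannot forbid any swap, so the election itself has to restrict the briber. We give all candidates nearly the same score and choose a budget that barely suffices to bring the leaders down to the score of $p$. The endpoints of the candidates' intervals then form chains, and each chain behaves like a bit that may change once.

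**Theorem 3.** *AV-SwapApprovals-VI-Bribery (with unit prices) is NP-complete, even if $k=1$ and all ballots are nonempty.*

The construction lays out a table of bits row by row along the order of the voters. A layout of this kind, with different gadgets, also appears in the hardness proof of Zhou et al. [2026] for partial interval multicover. We first describe the table on its own.

**Definition 1.** A *lane system* has lanes $1,\dots,L$, rounds $1,\dots,T$, and *guide bits* $g_t(i)\in\{0,1\}$ for $t\in[0,T]$ and $i\in[L]$, where $g_0(i)=1$ and $g_T(i)=0$. Each round $t$ has at most one *pair* $(i,j)$ of lanes, which must satisfy $i<j$, $g_{t-1}(j)=1$, and $g_t(i)=0$. A *solution* consists of bits
$$1=y_0(i)\ge y_1(i)\ge\dots\ge y_T(i)=0\qquad(i\in[L])$$
such that the following conditions hold in each round $t$.

- **(U)** If lane $i$ is unpaired and $g_{t-1}(i)\le g_t(i)$, then $g_{t-1}(i)\le y_{t-1}(i)=y_t(i)\le g_t(i)$.
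- **(P)** If $(i,j)$ is the pair, then $y_{t-1}(i)=y_t(i)\ge g_{t-1}(i)$ or $y_{t-1}(j)=y_t(j)\le g_t(j)$.

We say that lane $i$ *drops* in the unique round $t$ with $y_{t-1}(i)>y_t(i)$. Condition (U) says that an unpaired lane may drop only when its guide falls from $1$ to $0$, and that it agrees with its guide in the rounds where the guide is constant.

**Lemma 4.** *It is NP-hard to decide whether a lane system has a solution.*

*Proof.* We start from a 3-SAT formula and make the signs of its literals alternate. Take new variables $z,z'$. Replace each positive literal $x$ by $x\vee\neg z$, and each negative literal $\neg x$ by $z'\vee\neg x$. Then put the unit clauses $(z)$ and $(\neg z')$, in this order, at the front. This does not affect satisfiability.

Let $x_1,\dots,x_q$ be all the variables of the new formula. Write down $x_1,\neg x_1,\dots,x_q,\neg x_q$, followed by the literals of all the clauses in order, and index this sequence as $\lambda_3,\lambda_4,\dots,\lambda_{T-2}$. Then $T$ is even, and $\lambda_t$ is positive exactly if $t$ is odd. We have $\lambda_{2i+1}=x_i$ and $\lambda_{2i+2}=\neg x_i$. Each clause $K$ occupies an interval $[t_K,t'_K]$ of indices.

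We use helper lanes $a_1,\dots,a_q$, followed by one lane for each of the $2q$ literals, followed by one lane for each clause. The guide bits are given by
$$\begin{aligned}
g_t(a_i)=1&\iff t\le 2i, & g_t(x_i)=1&\iff t\text{ is even and }t<T,\\
g_t(K)=1&\iff t<t'_K, & g_t(\neg x_i)=1&\iff t\text{ is odd or }t=0.
\end{aligned}$$
For $t\in\{2i+1,2i+2\}$ the pair is $(a_i,\lambda_t)$. For $t\in[t_K,t'_K]$ it is $(\lambda_t,K)$. Rounds $1$, $2$, $T-1$, and $T$ have no pair. The guide of $\lambda_t$ falls in round $t$, so these pairs meet the requirements of Definition 1. As the bits of each lane are nonincreasing, condition (P) takes the following forms.

| | Round | Condition |
|---|---|---|
| (P1) | $t=2i+1$ | $y_t(a_i)=1$, or $y_{t-1}(x_i)=0$ |
| (P2) | $t=2i+2$ | $a_i$ does not drop in round $t$, or $y_{t-1}(\neg x_i)=0$ |
| (P3) | $t_K\le t<t'_K$ | $y_t(\lambda_t)=1$, or $K$ does not drop in round $t$ |
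| (P4) | $t=t'_K$ | $y_t(\lambda_t)=1$, or $y_{t-1}(K)=0$ |

Suppose that the formula has a satisfying assignment. We let the lanes drop as follows.

- A false literal drops in round $1$ if it is positive, and in round $2$ if it is negative.
- A true literal drops in round $T-1$ if it is positive, and in round $T$ if it is negative.
- A helper lane drops in the round where it is paired with a false literal.
- A clause lane drops in one of the rounds where it is paired with a true literal.

A literal lane drops only when its guide falls. Its guide is constant only in round $T$ (for a positive literal) or round $1$ (for a negative one), and there the lane agrees with it. Helper and clause lanes have constant guides in all rounds where they are unpaired, and they agree with them. So (U) holds. For $2\le t\le T-2$, the bit $y_t(\lambda)$ is the truth value of the literal $\lambda$, and (P1)–(P4) follow directly.

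Conversely, take a solution, and call a literal $\lambda$ *alive* if $y_{2q+2}(\lambda)=1$. If both $x_i$ and $\neg x_i$ were alive, then (P1) would give $y_{2i+1}(a_i)=1$, and (P2) would give $y_{2i+2}(a_i)=1$. This contradicts (U) for $a_i$ in round $2i+3$. So some assignment makes all alive literals true.

Suppose that a clause $K$ has no alive literal. Then $y_t(\lambda_t)=0$ for all $t\in[t_K,t'_K]$. Condition (U) in round $t_K-1$ gives $y_{t_K-1}(K)=1$. By (P3) we obtain $y_{t'_K-1}(K)=1$, which contradicts (P4). Hence the assignment satisfies every clause. ∎

*Proof of Theorem 3.* Given a lane system, put $o_t(i)=2i+g_t(i)$. For each round $t$ we create $L$ *lane candidates*, each with an *entry* $\alpha$ and an *exit* $\beta$:

1. for each unpaired lane $i$, one candidate with $(\alpha,\beta)=(o_{t-1}(i),o_t(i))$;
2. for the pair $(i,j)$, if there is one, a *long* candidate with $(\alpha,\beta)=(o_{t-1}(i),o_t(j))$ and a *short* candidate with $(\alpha,\beta)=(o_{t-1}(j),o_t(i))=(2j+1,2i)$.

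Thus the entries in round $t$ are $o_{t-1}(1),\dots,o_{t-1}(L)$, and the exits are $o_t(1),\dots,o_t(L)$. We set $k=1$ and
$$B=\sum\max(0,\beta-\alpha),\qquad H=B+L+1,\qquad s=2H,\qquad b_t=3H-3+ts,$$
where the sum ranges over all lane candidates.

The voters are $v_1,\dots,v_{b_T+2L}$, in this order. We write $(x,y]$ for $\{v_{x+1},\dots,v_y\}$. The candidates have the following supporters:

- the preferred candidate $p$ has $(0,2H]$;
- a *guard* candidate has $(H,3H]$;
- a lane candidate of round $t$ has $(b_{t-1}+\alpha,\ b_t+\beta]$.

Both $p$ and the guard have score $s$, and a lane candidate has score $s+\beta-\alpha$. The supporters of the lane candidates together are exactly the voters after $v_{3H}$, so no ballot is empty. The election is VI and has polynomial size.

Swaps can produce exactly those elections in which every ballot has its original size. The least number of swaps needed to reach such an election is the total number of supporters that the candidates lose. This also equals the total number of supporters that they gain.

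Suppose that some bribery of cost at most $B$ makes $p$ a winner. We analyze it in three steps.

*Step 1: the score of $p$ does not increase.* Since $B<2H$, candidate $p$ keeps a supporter in $(0,2H]$. To have a score above $s$, it would therefore have to be approved by $v_{2H+1}$. This voter approves only the guard, who would then lose him or her. The guard's final supporters would lie on one side of $v_{2H+1}$, so the guard would lose at least $H>B$ supporters. This is impossible.

*Step 2: no swap is wasted.* By Step 1, all final scores are at most $s$. So each lane candidate with $\alpha\le\beta$ loses at least $\beta-\alpha$ supporters, and these losses already add up to $B$. Hence each such candidate loses exactly $\beta-\alpha$ supporters and gains none, and no other candidate loses any. In particular, $p$ and the guard are unchanged. Write the final supporters of a lane candidate of round $t$ as $(b_{t-1}+\alpha',\,b_t+\beta']$. Then
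$$\alpha\le\alpha'=\beta'\le\beta\quad\text{if }\alpha\le\beta,\qquad\qquad\beta\le\beta'\le\alpha'\le\alpha\quad\text{if }\alpha>\beta.\tag{3}$$

*Step 3: the endpoints form a solution.* The sizes of the ballots determine, and are determined by, the number of supporter intervals starting at each position minus the number ending there. By (3), all old and new endpoints of lane candidates lie in the windows $[b_t+2,\,b_t+2L+1]$, which are pairwise disjoint. So, with $p$ and the guard unchanged, ballot sizes are preserved if and only if the following holds:

> (∗) The new entries of round $1$ are $3,5,\dots,2L+1$, and the new exits of round $T$ are $2,4,\dots,2L$. For each $t\in[T-1]$, the new exits of round $t$ and the new entries of round $t+1$ form the same multiset.

By (∗) we can partition the lane candidates into $L$ chains, each with one candidate per round, in which every new exit equals the next new entry. By (3), the values do not increase along a chain. So the chain that starts at $2i+1$ ends at $2\sigma(i)$, where $\sigma$ is a permutation with $\sigma(i)\le i$ for all $i$. Thus $\sigma$ is the identity. The values along the $i$-th chain are therefore $2i+y_t(i)$, for some bits $1=y_0(i)\ge\dots\ge y_T(i)=0$.

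Say that a candidate of round $t$ *serves* lane $i$ if
$$(\alpha',\beta')=(2i+y_{t-1}(i),\ 2i+y_t(i)).$$
In each round, each lane is served by exactly one candidate. By (3), the candidate of an unpaired lane $i$ can serve only lane $i$. So the two candidates of a pair $(i,j)$ serve $i$ and $j$ in some order. For nonincreasing bits, substitution into (3) gives three facts.

1. The candidate of an unpaired lane, when serving it, satisfies (3) if and only if (U) holds for this lane.
2. The short candidate satisfies (3) whichever of $i$ and $j$ it serves.
3. The long candidate satisfies (3) when serving $i$ if and only if the first alternative of (P) holds. It satisfies (3) when serving $j$ if and only if the second alternative holds.

Hence the bits $y_t(i)$ are a solution.

For the other direction, take a solution. Let the candidate of each unpaired lane serve this lane. For each pair, let the long candidate serve a lane whose alternative in (P) holds, and let the short candidate serve the other one. Leave $p$ and the guard unchanged. The resulting election is VI, and it has the original ballot sizes because (∗) holds. By the three facts, (3) holds as well. So all scores are at most $s$, and the candidates lose exactly $B$ supporters in total. Thus $B$ swaps make $p$ a winner. The theorem now follows from Lemma 4. ∎

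## 5 Destructive Bribery

In the destructive variant, the briber wants a given candidate $d$ to be in no winning committee. Kusek et al. [2022] showed that destructive swapping in VI elections is NP-complete for arbitrary prices. Reflecting the endpoints in our construction gives the same for unit prices.

**Theorem 4.** *The destructive variant of AV-SwapApprovals-VI-Bribery (with unit prices) is NP-complete, even if $k=m-1$.*

*Proof.* We use the lane candidates and the numbers $B,H,s$ from the proof of Theorem 3, but now put $b_t=3H+2L+1+ts$ and take $b_T-2$ voters. Candidate $d$ replaces $p$ and has supporters $(0,2H-1]$. The guard has $(H,3H]$. A lane candidate of round $t$ has $(b_{t-1}-\alpha,\ b_t-\beta]$, so its score is $s-(\beta-\alpha)$. Since $k=m-1$, the goal is to give every other candidate a higher score than $d$.

Consider a successful bribery of cost at most $B$. All initial scores exceed $B$, so each candidate keeps some original supporter. If $d$ lost $v_1$, then another candidate would gain $v_1$, and hence all of $(0,H]$. If $d$ lost $v_{2H-1}$, who already approves the guard, then a lane candidate would gain this voter, and hence all of $(2H,3H]$. Both are impossible because $H>B$. So $d$ keeps all its $s-1$ supporters, and everyone else ends with score at least $s$.

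Each lane candidate with $\alpha\le\beta$ must therefore gain at least $\beta-\alpha$ supporters, and these gains add up to $B$. Hence each such candidate gains exactly this many and loses none, and no other candidate gains any. In particular, $d$ and the guard are unchanged. Writing the final supporters of a lane candidate as $(b_{t-1}-\alpha',\,b_t-\beta']$, we obtain exactly the inequalities (3). Preservation of ballot sizes is again equivalent to (∗). Step 3 now gives a solution of the lane system.

Conversely, a solution gives values $(\alpha',\beta')$ that satisfy (3) and (∗), as before. The corresponding election is reached by $B$ swaps. In it, $d$ has score $s-1$ and all others have at least $s$. ∎

## 6 Summary

Together with the results of Kusek et al. [2022], Theorems 1 and 3 determine every entry of Table 1. For constructive bribery with unit prices the two domains behave alike: adding approvals, deleting them, and swapping them to $p$ are in P, while arbitrary swaps are NP-complete. We do not know the complexity of deleting approvals in CI elections when the two restrictions of Theorem 2 are imposed together. Several destructive cases, such as deleting approvals in CI elections, also remain open.

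## A Other Winning Models

Theorems 1–3 also hold if $p$ has to be in all winning committees, that is, if at most $k-1$ other candidates may have a score at least that of $p$. Theorem 4 also holds if $d$ only has to be missing from some winning committee.

**Theorem 1.** If $\mathrm{score}_E(p)=0$, we accept exactly if $k=m$. Otherwise, observe that it never helps to delete an approval for $p$. Restoring the whole ballot in question raises the score of $p$ by one and every other score by at most one, and does not increase the cost. So, after making the prices positive, we may set $w(p)=B+1$. We use the threshold $s=\mathrm{score}_E(p)-1$ and accept if and only if $\min_{|W|\le k}\Phi_E(W)\le B$. This is correct because a $W$-bribery within the budget leaves $p$ with score $s+1$, which forces $p\in W$.

**Theorem 2.** Duplicate the voter who approves only $p$.

**Theorem 3.** Insert a voter who approves only $p$ in front of $v_1$. Step 1 shows that $p$ ends with score at most $s+1$, so everyone else must again end with at most $s$.

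**Theorem 4.** Give $d$ the supporters $(0,2H]$, and use $v_{2H}$ in place of $v_{2H-1}$. Then $d$ keeps score at least $s$, so everyone else must again end with at least $s$.
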